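# Exact Conditional Coverage under Linear Hazards: Tontine Prediction Intervals, Model-free Error Bounds, and Double Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $t$ interval of the Gaussian linear model has exactly its nominal coverage given the regressors. Bootstrap and conformal intervals dispense with normality, but with continuous regressors their conditional coverage is in general only approximate. We construct a randomized prediction bound for a continuously distributed response or conformity score, using any $p$ square-integrable features of the regressor whose span contains the constants. For i.i.d. data and every sample size $n$, its unconditional coverage is exact. Its coverage given all the regressors is within $3\rho/2$ of the nominal level in root mean square, where $\rho$ measures the distance of the conditional hazard from the span. This bound has no estimation term, so conditional coverage is exact in Aalen's infinite-dimensional linear hazards model. Under an unknown, absolutely continuous covariate shift, the coverage error is at most a product of two approximation errors, with no remainder. For bounded, nondegenerate features, coverage given the whole sample has root mean square error at most $3\rho/2+O(\sqrt{p\log n/n})$. Examples show that both terms are needed, up to the logarithm. The analogous exactness result for unrestricted linear quantile regression is false: at the midpoint of a two-point design, every uniformly informative method has worst-case conditional coverage error of order at least $(n\log n)^{-1/2}$.

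## 1 Introduction

Consider a regressor $X$ and a real response $Y$, and suppose that

$$(X_1,Y_1),\dots,(X_n,Y_n),(X_f,Y_f)\ \text{ are i.i.d.}\tag{1.1}$$

Everything except the future response $Y_f$ is observed. We seek a prediction interval (PI) of the form $(-\infty,T]$ with coverage $1-\alpha$, where $0<\alpha<1$. Two-sided intervals are treated in Section 6. The oracle choice of $T$ is the $1-\alpha$ quantile of $Y_f$ given $X_f$.

Wang and Politis (2021) compare three ways of approximating the oracle: plug-in quantile estimation, distributional conformal prediction (Chernozhukov et al., 2021), and the Model-free bootstrap (Politis, 2015). They evaluate coverage at three levels of conditioning:

$$\mathbb P_1=\mathbb P(\cdot\mid X_f),\qquad \mathbb P_2=\mathbb P(\cdot\mid X_f,\mathbf X_n),\qquad \mathbb P_3=\mathbb P(\cdot\mid X_f,\mathbf X_n,\mathbf Y_n).$$

For a randomized method, we let $\mathbb P_3$ condition on the randomization as well. The coverage errors are the random variables

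$$e_k=\mathbb P_k(Y_f\le T)-(1-\alpha),\qquad k=1,2,3,$$

and $\|e_k\|=(\mathbb E e_k^2)^{1/2}$.

Wang and Politis argue that a PI should be *pertinent*, meaning that it should allow for the variability of whatever has been estimated. Their benchmark is the Gaussian $t$ interval, for which $e_2=0$. For their three methods they establish conditional validity only in the limit. This raises the question studied here: can estimation variability be accounted for *exactly*, without a parametric law for the response?

Some error must remain, because informative conditional coverage is impossible without assumptions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). The most one can ask is that the error be due to approximation alone. We show that this is attainable. Given $p$ features $\phi(x)$ spanning the constants, we construct one bound $T$ such that

$$\mathbb E[\phi(X_f)e_1]=0,\qquad \|e_1\|\le\|e_2\|\le\tfrac32\rho,\qquad \|e_3\|\le\tfrac32\rho+O\Big(\sqrt{\tfrac{p\log n}{n}}\Big).\tag{1.2}$$

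Here $\rho$ is the error of the best linear approximation to the conditional hazard of $Y$. The first two statements hold for every $n$. They need only square-integrable features and conditional densities with respect to some atomless measure. The third also needs a boundedness and nondegeneracy condition on the features.

The closest earlier result is that of Gibbs, Cherian and Candès (2025). They obtain the first identity in (1.2) from a randomized quantile regression on $\phi$. That identity controls $p$ averages of the conditional coverage. The second statement in (1.2) controls the entire function.

Exact conditional coverage is classical when there is a parametric pivot (see Tibshirani et al., 2026). It is also classical when the scores are identically distributed within known groups (Vovk et al., 2005). Ranks within cells or among nearest neighbors extend this to approximately constant conditional laws (Lei and Wasserman, 2014; Bugni et al., 2026). Bootstrap calibration reduces the order of the estimation term (Beran, 1990). Recent conditional guarantees for conformal methods retain such a term (Min et al., 2026; Conrad et al., 2026). So do the doubly robust guarantees under covariate shift with estimated weights (Lei and Candès, 2021; Yang et al., 2024). We know of no earlier construction that removes this term for a general feature space.

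Our method gives each observation a stake and reveals the responses in increasing order. When a response is revealed, its stake is shared among the remaining observations. Actuaries call such an arrangement a tontine, and Sabin (2010) studies transfers that are fair for known hazards. We use signed transfers that are fair for *every* hazard in a linear space. Related ideas are Efron's (1967) redistribution to the right, the predictive survival function of Berliner and Hill (1988), and the threshold-indexed martingales of Storey et al. (2004).

Section 2 describes the setting, and Section 3 gives the algorithms. Section 4 states the main results, and Section 5 gives lower bounds. Section 6 treats two-sided intervals and conjecture tests. All proofs are in the Appendix.

## 2 Model-based and model-free prediction

Let $f(y|x)$ be the conditional density of $Y$ with respect to an atomless measure $\nu$. Write

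$$S(y|x)=\mathbb P(Y>y\mid X=x),\qquad \lambda(y|x)=f(y|x)/S(y|x)$$

for the survival function and the hazard, with $\lambda=0$ where $S=0$. The feature map $\phi$ takes values in $\mathbb R^p$. It is fixed in advance or learned from independent data. We abbreviate $\phi_j=\phi(X_j)$, $S_j=S(\cdot|X_j)$ and $\lambda_j=\lambda(\cdot|X_j)$, including for $j=f$.

### 2.1 Model-based regression

**Case I: Gaussian linear regression.** If the mean is linear in $\phi$ and the errors are i.i.d. normal, the studentized prediction error is a pivot. Estimation is paid for through the $t$ quantile and the leverage

$$\ell_0=\phi_f'\Big(\sum_{i=1}^n\phi_i\phi_i'\Big)^{-1}\phi_f.\tag{2.1}$$

**Case II: Linear hazards.** The model of Aalen (1989) is

$$\lambda(y|x)=b(y)'\phi(x)\quad\text{whenever }S(y|x)>0,\tag{2.2}$$

where the $p$ functions in $b(\cdot)$ are unknown and need not be smooth. The response need not be a lifetime.

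For $\phi\equiv1$, (2.2) says that $Y$ is independent of $X$. For indicators of a partition, it allows an arbitrary continuous law in each group. For nonnegative features, it includes all laws $S(y|x)=\prod_{k=1}^pG_k(y)^{\phi^{(k)}(x)}$ with continuous survival functions $G_k$. Thus location, spread and shape may all vary with a continuous regressor.

### 2.2 Model-free regression

Our main theorem does not assume (2.2). It measures the departure from (2.2) by

$$\rho=\int\inf_{b\in\mathbb R^p}\Big(\mathbb E\big[\{\lambda(y|X)-b'\phi(X)\}^2\,\mathbf 1\{Y\ge y\}\big]\Big)^{1/2}d\nu(y)\in[0,\infty].\tag{2.3}$$

This is a population quantity. It does not depend on the choice of $\nu$, and it is unchanged by strictly increasing transformations of $Y$. Consider nested feature spaces whose union is dense in $L^2(P_X)$. If $\rho$ is finite for one of them, then $\rho\to0$ along the sequence, by dominated convergence.

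## 3 A first look at coverage through a martingale

Raise a threshold $y$ from $-\infty$, and let $R$ be the set of training points whose responses still exceed it. Choose weights, possibly negative, with $\sum_{i\in R}w_i\phi_i=\phi_f$. Under (2.2) they also satisfy $\sum_{i\in R}w_i\lambda_i=\lambda_f$.

Start with a stake $V=\alpha$, and multiply it by $1+w_i$ whenever the threshold passes $Y_i$. The stake then grows at mean rate $V\lambda_f$, while $S_f$ decays at rate $S_f\lambda_f$. Hence $VS_f(y)$ is a martingale. If $T$ is the threshold at which $V$ reaches exactly one, we should get $\mathbb P_2(Y_f>T)=\alpha$.

Overshoot and large weights are handled by randomization. To *gamble $V$ on $\{a,b\}$*, where $a\le V\le b$, is to replace $V$ by a random element of $\{a,b\}$ with mean $V$, using fresh randomness.

**Algorithm 3.1. Prediction bound at $x_f$, fixed regressor case.** Start with $y=-\infty$, $V=\alpha$ and $R=\{1,\dots,n\}$. For the current $R$, let

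$$G=\sum_{i\in R}\phi_i\phi_i',\qquad w_i=\phi_f'G^{-1}\phi_i,\qquad \ell=\sum_{i\in R}w_i^2=\phi_f'G^{-1}\phi_f,\qquad m=\max_{i\in R}|w_i|,$$

with $\ell=\infty$ if $G$ is singular. While $0<V<1$, perform the first step that applies.

1. If $\ell>1/4$, gamble $V$ on $\{0,1\}$.
2. If $V(1+m)>1$, gamble $V$ on $\{1/(1+m),1\}$.
3. Raise $y$ to $Y_I=\min_{i\in R}Y_i$, multiply $V$ by $1+w_I$, and remove $I$ from $R$.

Return $T=y$ if the final stake is $1$, and $T=+\infty$ if it is $0$.

**Remark 3.1.** The plug-in product-limit estimator of $S_f$ is $\prod(1-w_I)$. Apart from the gambles, Algorithm 3.1 uses $\prod(1+w_I)^{-1}$ instead. The ratio $\prod(1-w_I^2)^{-1}$ is the allowance for estimation. For $\phi\equiv1$, the two products after $k$ responses are $(n-k)/n$ and $(n+1-k)/(n+1)$. The second is the familiar conformal correction.

Algorithm 3.1 relies on (2.2). To obtain guarantees without a model, we give a stake to every observation and treat all observations symmetrically. Let $N=n+1$, and give the future point the index $N$.

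For a *pool* $A\subseteq\{1,\dots,N\}$, let $\Phi_A$ be the matrix with rows $\phi_j'$, $j\in A$. Let $H$ be the orthogonal projection onto its column space, and put $h_j=H_{jj}$ and $M=\mathrm{Id}-H$. The following linear system is familiar from unbiased estimation of heteroscedastic variances (Hartley et al., 1969; Rao, 1970).

**Lemma 3.1 (Transfer matrix).** *Suppose that $\max_jh_j\le1/9$ and $V\in[0,1]^A$. The equations $\sum_kM_{jk}^2u_k=V_j$, $j\in A$, have a unique solution. The symmetric matrix $L=M\,\mathrm{diag}(u)\,M$ satisfies*

$$L_{jj}=V_j,\qquad L\Phi_A=0,\qquad \|L\|_{\rm op}\le\tfrac32,$$

$$|L_{ji}|\le\tfrac92\sqrt{h_ih_j}\quad(j\ne i),\qquad \sum_{j\ne i}L_{ji}^2\le\tfrac92h_i .$$

**Algorithm 3.2. Tontine prediction bound, random regressor case.** Set $Y_N=+\infty$. Start with $y=-\infty$, $A=\{1,\dots,N\}$, and $V_j=\alpha$ for all $j$. For the current pool, let $m_j=\frac92(h_j\max_ih_i)^{1/2}$. While $N\in A$, perform the first step that applies.

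1. If some $j\in A$ has $h_j>1/9$, pick one such $j$ uniformly at random and gamble $V_j$ on $\{0,1\}$.
2. If some $j\in A$ has $V_j<m_j$ or $V_j>1-m_j$, pick one such $j$ uniformly at random. Gamble $V_j$ on $\{0,m_j\}$ in the first case and on $\{1-m_j,1\}$ in the second.
3. Compute $L$ as in Lemma 3.1. Raise $y$ to $Y_I=\min_{i\in A}Y_i$, and replace $V_j$ by $V_j-L_{jI}$ for all $j\in A$.

After each step, every index with stake $0$ or $1$ leaves the pool and keeps that stake. Return $T=y$ if $N$ leaves with stake $1$, and $T=+\infty$ otherwise.

When Step 1 does not apply, $m_j\le\frac32\sqrt{h_j}\le\frac12$. By Lemma 3.1, Step 3 keeps all stakes in $[0,1]$ and sets $V_I=0$. Each index is gambled at most once while the pool is unchanged, so there are at most $N(N+1)$ steps.

The symmetry of $L$ gives the two guarantees. The identity $L\Phi_A=0$ makes the transfers fair under every linear hazard. Its transpose, $\Phi_A'L=0$, makes them conserve $\sum_jV_j\phi_j$ for every data set.

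## 4 Analysis of the tontine intervals

### 4.1 Required technical assumptions

**(C1)** The conditional laws of $Y$ have jointly measurable densities with respect to one $\sigma$-finite atomless measure $\nu$.

**(C2)** The span of the features contains the constants. In the random regressor case, $\mathbb E|\phi(X)|^2<\infty$.

**(C3)** There are $B\ge1$ and $\gamma>0$ such that $|\phi(X)|^2\le B$ almost surely and $\mathbb E[\Gamma_r^{-\gamma};\Gamma_r>0]\le B^r$ for $1\le r\le p$. Here $\Gamma_r$ is the Gram determinant of $r$ independent copies of $\phi(X)$.

Assumption (C3) is used only to bound the following effective dimension. For a permutation $\sigma$ of $\{1,\dots,N\}$, let $h^\sigma_k$ be the leverage of $\sigma(k)$ in the pool $\{\sigma(1),\dots,\sigma(k)\}$. Define

$$p^*=\mathbb E\max_\sigma\sum_{k=1}^Nh_k^\sigma .$$

**Lemma 4.1.** *Under (1.1), (C2) and (C3), $\;p^*\le p\{1+(1+1/\gamma)\log(1+NB)\}$.*

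**Remark 4.1.** Bounded integer features, such as indicators of overlapping groups, satisfy (C3) with $\gamma=1$, because $\Gamma_r$ is an integer.

The features $\phi(X)=(1,X')'$ satisfy (C3) with $\gamma=1/4$ if $X$ is bounded and has a bounded Lebesgue density. Indeed, $\mathbb P(|a'\phi(X)|\le t)\le Ct$ uniformly over unit vectors $a$. The distance from $\phi(X)$ to any proper subspace therefore has a uniformly bounded moment of order $-1/2$. The determinant $\Gamma_r$ is a product of $r$ successive squared distances of this kind.

### 4.2 Main results

**Theorem 4.2 (Coverage at each level of conditioning).** *Assume (1.1), (C1) and (C2), and let $T$ be given by Algorithm 3.2. The following hold for every $n$, $p$ and $\alpha$.*

*(a) $\mathbb E[\phi(X_f)e_1]=0$. In particular, $\mathbb P(Y_f\le T)=1-\alpha$.*

*(b) $\|e_1\|\le\|e_2\|\le\frac32\rho$. If (2.2) holds, then for every value of the regressors*

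$$\mathbb P(Y_f\le T\mid X_1=x_1,\dots,X_n=x_n,X_f=x_f)=1-\alpha .$$

*(c) $\displaystyle\|e_3\|\le\frac32\rho+\Big(\frac{9p^*}{2(n+1)}\Big)^{1/2}$.*

**Remark 4.2.** Parts (a) and (b) must be read together with (c). A coin toss between $T=-\infty$ and $T=+\infty$ can have $e_2=0$, but then $\|e_3\|^2=\alpha(1-\alpha)$.

Since $e_3=\alpha-S_f(T)$, part (c) bounds the distance from $T$ to the oracle on the probability scale. Under (2.2) and (C3) with fixed $B$ and $\gamma$, this distance is $O(\sqrt{p\log n/n})$. By Chebyshev's inequality, $T$ is then infinite with probability $O(p\log n/n)$ for fixed $\alpha$.

**Corollary 4.3 (Finite-sample double robustness).** *Keep the assumptions of Theorem 4.2, except that $X_f$ is drawn from $\omega(x)P_X(dx)$ for an unknown density ratio $\omega$. The law of $Y_f$ given $X_f$ is unchanged. Then*

$$|\mathbb P(Y_f\le T)-(1-\alpha)|\le\tfrac32\,\rho\,\inf_{a\in\mathbb R^p}\|\omega-a'\phi\|_{L^2(P_X)},$$

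*with $0\cdot\infty=0$. Thus coverage is exact if either the shift or the hazard is linear in $\phi$.*

The accuracy in Theorem 4.2(c) is an average over $X_f$. At a prescribed point $x_f$, which may lie away from all the design points, Algorithm 3.1 provides a counterpart of the $t$ interval.

**Theorem 4.4 (Fixed regressors).** *Let $x_1,\dots,x_n,x_f$ be arbitrary, and let the responses be independent. Assume (C1), (C2) and (2.2), and let $T$ be given by Algorithm 3.1. Then $\mathbb P(Y_f\le T)=1-\alpha$.*

*Suppose also that $G_0=\sum_{i\le n}\phi_i\phi_i'$ is invertible, and that for some $\kappa\ge1$ we have $\lambda_i(y)\le\kappa\lambda_f(y)$ for all $i$ whenever $S_f(y)\ge\alpha/2$. Put $s=(\alpha/2)^\kappa$ and $\bar h=\max_{i\le n}\phi_i'G_0^{-1}\phi_i$. With $\ell_0$ as in (2.1),*

$$\mathbb Ee_3^2\le\frac{4(\kappa+2)}{s}\,\ell_0+p\exp\Big(-\frac{s}{8\bar h}\Big).$$

## 5 The limits of exact conditional coverage

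In this section a *rule* is any measurable, possibly randomized, choice of $T$ from the observed data. Put $\underline\alpha=\min(\alpha,1-\alpha)$. Call a rule *informative* at a given law if $\mathbb P(|e_3|\le\underline\alpha/2)\ge1/2$. Under (2.2), Algorithm 3.2 is informative once $p^*/n$ is small enough.

**Theorem 5.1 (Both error terms are needed).** *There is $c>0$, depending only on $\alpha$, for which the following hold under (1.1).*

*(a) Let $X$ be uniform on $[0,1]$, and let $\phi$ satisfy (C2). Suppose that a rule is informative whenever $Y$ has a Lebesgue density and is independent of $X$. Then for each $t\in(0,1/2]$ there is a law with $\rho\le4t$ and $\|e_1\|\ge ct$.*

*(b) Let $X$ be uniform on $\{1,\dots,p\}$ with $p\le n$, and let $\phi$ consist of the $p$ indicators. For every rule there is a law with $\rho=0$ and $\|e_3\|\ge c\sqrt{p/n}$.*

It is natural to ask whether linear hazards can be replaced by linear quantiles. Consider the design with $n/2$ points at $x=0$, with $n/2$ points at $x=1$, and with $x_f=1/2$. The linear quantile model consists of the conditional quantile functions

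$$Q(u|x)=(1-x)Q_0(u)+xQ_1(u),\qquad 0<u<1,\tag{5.1}$$

where $Q_0$ and $Q_1$ are arbitrary continuous, strictly increasing functions.

**Theorem 5.2 (No analogue for quantile regression).** *For this design and all sufficiently large even $n$, every rule that is informative throughout (5.1) has $|e_2|\ge c/\sqrt{n\log n}$ at some law in (5.1). Here $c>0$ depends only on $\alpha$.*

**Remark 5.1.** Take the same design and $\phi=(1,x)'$. Model (2.2) gives $\lambda(y|0)+\lambda(y|1)=2\lambda_f(y)$, so Theorem 4.4 applies with $\kappa=2$, $\ell_0=1/n$ and $\bar h=2/n$. Algorithm 3.1 therefore has $e_2=0$ and $\|e_3\|=O(n^{-1/2})$ uniformly over that model. Neither model imposes uniform bounds on the densities, and Theorem 5.2 makes no claim about quantile models that do.

## 6 Two-sided intervals and conjecture testing

Let $r(x,y)$ be a conformity score that is fixed or trained on independent data. Examples are an absolute residual and the score $|\widehat F(y|x)-1/2|$ of distributional conformal prediction. Apply either algorithm to the values $r(X_i,Y_i)$, and report $\{y:r(X_f,y)\le T\}$. All results of Section 4 apply, with (C1), (2.2) and $\rho$ referring to the law of the score.

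Alternatively, run the algorithm on the responses twice, with initial stakes $1-\alpha/2$ and $\alpha/2$, to obtain $T_-$ and $T_+$. Under (2.2),

$$\mathbb P_2(Y_f\le T_-)=\mathbb P_2(Y_f>T_+)=\alpha/2 .$$

The interval $(T_-,T_+]$ therefore has $\mathbb P_2$ coverage at least $1-\alpha$.

Wang and Politis (2021) also consider tests of a *conjecture* such as $Y_f\ge y_0$. Reject it when $y_0>T$, where $T$ is computed from the responses. A false rejection implies $Y_f>T$, even if $y_0$ depends on the data. With Algorithm 3.2, the probability of a false rejection is thus at most $\alpha$ under (1.1), (C1) and (C2). If (2.2) holds, it is also at most $\alpha$ given all the regressors.

## Appendix A. Proofs of Lemmas 3.1 and 4.1

***Proof of Lemma 3.1.*** Let $K=(M_{jk}^2)_{j,k}$. Since $\sum_kH_{jk}^2=h_j$, the absolute entries in row $j$ of $\mathrm{Id}-K$ sum to

$$(2h_j-h_j^2)+(h_j-h_j^2)\le3h_j\le\tfrac13 .$$

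By the Neumann series, $K$ is invertible and $\max_j|u_j|\le3/2$. The first three assertions follow from the definition of $L$.

Put $U=\mathrm{diag}(u)$. Then

$$L-U=-HU-UH+HUH=-HU-MUH .$$

Column $i$ of $H$ has norm $\sqrt{h_i}$. Hence the $(j,i)$ entry of each of $HU$, $UH$ and $HUH$ is at most $\frac32\sqrt{h_ih_j}$ in absolute value. This proves the entrywise bound. The $i$th columns of $HU$ and $MUH$ are orthogonal, and each has squared norm at most $\frac94h_i$. This proves the last bound. ∎

***Proof of Lemma 4.1.*** We use a pseudo-determinant argument of the kind given for online leverage scores by Woodruff and Yasuda (2022). Fix $\sigma$. Let $\pi_k$ be the product of the nonzero eigenvalues of $\sum_{l\le k}\phi_{\sigma(l)}\phi_{\sigma(l)}'$, with $\pi_0=1$.

If $\phi_{\sigma(k)}$ lies in the span of its predecessors, the rank-one determinant formula on that span gives $\pi_{k-1}=(1-h_k^\sigma)\pi_k$. Hence $h_k^\sigma\le\log(\pi_k/\pi_{k-1})$.

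Otherwise $h_k^\sigma=1$. A Schur complement then shows that $\pi_k/\pi_{k-1}$ is the squared distance from $\phi_{\sigma(k)}$ to that span. The set $J$ of indices of this second kind has at most $p$ elements. The product of their squared distances is the Gram determinant $\Gamma_J>0$ of $(\phi_j)_{j\in J}$.

Since $\pi_N\le(NB)^p$, we obtain

$$\sum_kh_k^\sigma\le p+p\log(NB)+\log(1/\Gamma_J).$$

Now let $J$ range over all nonempty sets of at most $p$ indices. By Jensen's inequality and (C3),

$$\mathbb E\max_{J:\Gamma_J>0}\log\frac1{\Gamma_J}\le\frac1\gamma\log\sum_{r=1}^p\binom NrB^r\le\frac p\gamma\log(1+NB).\qquad∎$$

## Appendix B. Proofs of Theorem 4.2, Corollary 4.3 and Theorem 4.4

Call Step 3 of either algorithm a *sweep*. We use the following standard form of the counting-process isometry (Andersen et al., 1993, Section II.4).

Take finitely many independent continuous variables $Y_i$ with hazards $\lambda_i$, conditioned to exceed $y$. Let $Y_I$ be the smallest. For bounded measurable $g$, put

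$$\xi=g(I,Y_I)-\int_y^{Y_I}\sum_ig(i,u)\lambda_i(u)\,d\nu(u).$$

Then

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=\mathbb Eg(I,Y_I)^2=\mathbb E\int_y^{Y_I}\sum_ig(i,u)^2\lambda_i(u)\,d\nu(u).\tag{B.1}$$

In both algorithms, the history reveals nothing about a remaining training response except that it exceeds the current threshold. Thus (B.1) applies to each sweep, conditionally on the regressors and the history.

***Proof of Theorem 4.2.***

*Step 1: two runs.* Call Algorithm 3.2 as stated the *observed run*. By (C2), $h_j\ge1/|A|$. Every sweep therefore has at least nine pool members, and $I\ne N$ in this run.

Define the *full run* by using the same randomization, setting $Y_N=Y_f$, and continuing until the pool is empty. There are no ties, almost surely. The two runs agree until either $N$ leaves or the threshold reaches $Y_f$. Consequently, the final stake of $N$ in the full run is

$$V_N^{\rm end}=\mathbf 1\{Y_f>T\}.\tag{B.2}$$

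The full run treats the $N$ i.i.d. observations symmetrically. Given the regressors, the observed run is independent of $Y_f$.

*Step 2: proof of (a).* In the full run, a sweep changes $\sum_{j=1}^NV_j\phi_j$ by $-\sum_{j\in A}L_{jI}\phi_j=0$. A gamble preserves its conditional mean. Hence

$$\mathbb E\sum_{j=1}^N\phi_j(V_j^{\rm end}-\alpha)=0 .$$

By symmetry, each summand has mean zero. Apply this to $j=N$ and use (B.2).

*Step 3: a decomposition of $e_3$.* In the observed run, consider $Z=V_NS_f(y)$. Its initial value is $\alpha$. Its final value is $S_f(T)$, including when $T=+\infty$.

A gamble changes $Z$ by $S_f(y)\Delta V_N$, which has conditional mean zero. A sweep from $y$ to $Y_I$ changes it by

$$-S_f(Y_I)L_{NI}-\int_y^{Y_I}V_NS_f\lambda_f\,d\nu=\xi-\int_y^{Y_I}S_f(u)\,(L\lambda_A(u))_N\,d\nu(u).$$

Here $\lambda_A=(\lambda_j)_{j\in A}$, and $\xi$ is as in (B.1) with $g(i,u)=-S_f(u)L_{Ni}$ for $i\in A\setminus\{N\}$. We have used $L_{NN}=V_N$.

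Define $\tilde d(u)=(L\lambda_A(u))_N$ when $u$ lies in the range $(y,Y_I]$ of a sweep, and $\tilde d(u)=0$ otherwise. Summing over the steps gives

$$e_3=\alpha-S_f(T)=D-W,\qquad D=\int S_f(u)\tilde d(u)\,d\nu(u).\tag{B.3}$$

Given the regressors, $W$ is a sum of boundedly many martingale differences. By (B.1),

$$\mathbb E[W\mid X_f,\mathbf X_n]=0,\qquad \mathbb EW^2=\mathbb E\sum_{\rm steps}S_f(y)^2(\Delta V_N)^2,\tag{B.4}$$

where $y$ denotes the threshold after the step.

*Step 4: proof of (b).* In the full run, let $d_j(u)=(L\lambda_A(u))_j$ when $u$ lies in the range of a sweep whose pool contains $j$. Let $d_j(u)=0$ otherwise. By Step 1, $d_N(u)=\tilde d(u)\mathbf 1\{Y_f\ge u\}$. Using $S_f^2\le S_f$, then conditional independence, and then symmetry,

$$\mathbb E[S_f(u)^2\tilde d(u)^2]\le\mathbb Ed_N(u)^2=\frac1N\,\mathbb E\sum_jd_j(u)^2 .$$

For every $b\in\mathbb R^p$ we have $L\lambda_A(u)=L(\lambda_A(u)-\Phi_Ab)$. Every member of a pool that is swept past $u$ has $Y_j\ge u$. Since $\|L\|_{\rm op}\le3/2$,

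$$\sum_jd_j(u)^2\le\frac94\sum_{j=1}^N\{\lambda_j(u)-b'\phi_j\}^2\,\mathbf 1\{Y_j\ge u\}.$$

Take expectations, minimize over $b$, and apply Minkowski's integral inequality. This gives

$$\|D\|\le\tfrac32\rho.\tag{B.5}$$

By (B.3) and (B.4), $e_2=\mathbb E[D\mid X_f,\mathbf X_n]$. Also $e_1=\mathbb E[e_2\mid X_f]$. The inequalities in (b) follow from Jensen's inequality.

Now assume (2.2), and fix any values of the regressors. Almost surely, every training member of a pool swept past $u$ has $S_i(u)>0$. If $S_f(u)>0$ too, then $\lambda_A(u)=\Phi_Ab(u)$, and so $\tilde d(u)=0$. Thus $D=0$, and $e_2=0$ for these regressors.

*Step 5: proof of (c).* Let $\Xi_j$ be the sum of the squared changes of $V_j$ in the full run, omitting any sweep with $I=j$. In (B.4), bound $S_f(y)^2$ by $S_f(y)$. The latter is the probability that $Y_f>y$, given the regressors and the observed run. On that event, the same step occurs in the full run and is counted in $\Xi_N$. Hence

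$$\mathbb EW^2\le\mathbb E\Xi_N=\frac1N\,\mathbb E\sum_j\Xi_j .$$

We charge each contribution to an index that leaves the pool.

- A sweep contributes $\sum_{j\ne I}L_{jI}^2\le\frac92h_I$, and $I$ leaves.
- A gamble in Step 1 of the algorithm has conditional variance at most $\frac14\le\frac94h_j$, and $j$ leaves.
- In Step 2 of the algorithm, let $q$ be the conditional probability that $j$ leaves. The conditional variance is $m_j^2q(1-q)\le\frac94h_jq$.

Thus $\mathbb E\sum_j\Xi_j$ is at most $9/2$ times the expected sum of the leverages of the charged indices at their departures. List all indices in order of departure, putting $I$ first when several leave in one sweep. Let $\sigma$ be the reverse of this list. Each charged leverage is then a different term of $\sum_kh_k^\sigma$.

It follows that $\mathbb EW^2\le9p^*/(2N)$. Together with (B.3) and (B.5), this proves (c). ∎

***Proof of Corollary 4.3.*** The coverage error under the shift equals $\mathbb E[\omega(X_f)e_1]$, computed under (1.1). By Theorem 4.2(a), this equals $\mathbb E[(\omega-a'\phi)(X_f)e_1]$ for every $a$. It vanishes if $\omega$ is in the span, or if $\rho=0$. In the remaining cases, use the Cauchy–Schwarz inequality and Theorem 4.2(b). ∎

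***Proof of Theorem 4.4.*** Let $Z=VS_f(y)$. Take $g(i,u)=Vw_iS_f(u)$ in (B.1). A sweep changes $Z$ by

$$\xi+\int_y^{Y_I}VS_f\Big(\sum_{i\in R}w_i\lambda_i-\lambda_f\Big)d\nu .$$

The integral vanishes by (2.2), because $\sum_{i\in R}w_i\phi_i=\phi_f$. Gambles preserve the conditional mean of $Z$. Therefore $\mathbb P(Y_f>T)=\mathbb ES_f(T)=\alpha$.

For the second assertion, put $\bar\ell=2\ell_0/s$. We may assume $\bar\ell\le1/4$, since otherwise the claimed bound exceeds one. Choose $y^*$ with $S_f(y^*)=\alpha/2$. Integrating the hazard inequality gives $S_i(y^*)\ge s$.

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\bar h$, and let $\mu$ be the least eigenvalue of its mean. The least eigenvalue of the sum is then at most $\mu/2$ with probability at most $pe^{-\mu/(8\bar h)}$.

Apply this to the matrices $\mathbf 1\{Y_i>y^*\}G_0^{-1/2}\phi_i\phi_i'G_0^{-1/2}$. Outside an event $\mathcal B$ of probability at most $pe^{-s/(8\bar h)}$, we have $\ell\le\bar\ell$ at all thresholds up to $y^*$.

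Stop the run as soon as it terminates, or $\ell>\bar\ell$, or the threshold reaches $y^*$. Interrupting a sweep at $y^*$ amounts to multiplying $g$ by $\mathbf 1\{u\le y^*\}$. Let $Z^*$ be the stopped value. By (B.1), the sweeps contribute at most

$$\kappa\bar\ell\int S_f^2\lambda_f\,d\nu=\kappa\bar\ell/2$$

to $\mathbb E(Z^*-\alpha)^2$. Step 1 is not used before stopping. A gamble in Step 2 has its two outcomes at most $m\le\sqrt{\bar\ell}$ apart. Its conditional variance is therefore at most $\bar\ell$ times the probability that it ends the run. Consequently,

$$\mathbb E(Z^*-\alpha)^2\le(\kappa/2+1)\bar\ell=(\kappa+2)\ell_0/s .$$

Outside $\mathcal B$, either $Z^*=S_f(T)$ or the run was stopped at $y^*$. In the latter case, both $Z^*$ and $S_f(T)$ lie in $[0,\alpha/2]$. In both cases $|e_3|\le2|Z^*-\alpha|$. On $\mathcal B$, use $|e_3|\le1$. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.2

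Below, $c_1$ and $c_2$ are positive constants depending only on $\alpha$.

***Proof of Theorem 5.1.*** All laws used here have positive responses, so we may replace $T$ by $\max(T,0)$.

(a) We use a fine-scale perturbation, in the spirit of the impossibility results cited in Section 1. Divide $[0,1]$ into $J$ equal intervals. Let $\eta(x)$ be constant on each, with independent fair signs as its values. Given $\eta$ and $X=x$, let $Y$ be exponential with rate $1+t\eta(x)$. Approximating the hazard by $1$ gives

$$\rho\le\int_0^\infty te^{-y/4}\,dy=4t .$$

For each $\eta$,

$$\|e_1\|\ge\mathbb E[\eta(X_f)e_1]=\mathbb E\big[\eta(X_f)\{\alpha-e^{-(1+t\eta(X_f))T}\}\big].$$

Average the right side over $\eta$. Two regressors share an interval with probability at most $N^2/J$. At a cost of at most $2N^2/J$, we may therefore give the $N$ observations independent signs.

The training responses are then i.i.d., independent of the regressors, with survival function $\bar S(y)=e^{-y}\cosh(ty)$. The future sign is independent of $T$. The average becomes

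$$\mathbb E[e^{-T}\sinh(tT)]\ge t\,\mathbb E[Te^{-T}],$$

where both integrands are zero at $T=\infty$.

The rule is informative at $\bar S$, and $e^{-y}\le\bar S(y)\le e^{-y/2}$. With probability at least $1/2$, therefore, $T$ lies in a compact subset of $(0,\infty)$ that depends only on $\alpha$. The last display is thus at least $c_1t$. For large $J$, some $\eta$ has $\|e_1\|\ge c_1t/2$.

(b) We use Assouad's method. Put $t=\frac18\sqrt{p/n}$. In group $k$, let $Y$ be exponential with rate $1+t\eta_k$, where $\eta\in\{-1,1\}^p$. All these laws have $\rho=0$.

The Kullback–Leibler divergence between the exponential laws with rates $1\pm t$ is at most $4t^2/(1-t^2)\le5t^2$. Two training laws that differ in one sign thus have divergence at most $5nt^2/p=5/64$. By Pinsker's inequality, their total variation distance is at most $1/4$.

For every $y\in[0,\infty]$,

$$\max_\pm|e^{-(1\pm t)y}-\alpha|\ge c_2t .$$

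Indeed, if both deviations are at most $\underline\alpha/2$, then $y$ lies in a fixed compact subset of $(0,\infty)$, and the two exponentials differ by $2e^{-y}\sinh(ty)$.

Hence, for two sign vectors differing only at $k$, the two values of $\mathbb E[e_3^2\mid X_f=k]$ sum to at least $\frac34c_2^2t^2$. Averaging over $k$ and $\eta$ finishes the proof. ∎

***Proof of Theorem 5.2.*** We find a submodel in which the future distribution has a kink. The obstruction is related to the nonexistence of unbiased estimators of nondifferentiable functionals (Hirano and Porter, 2012), and to polynomial approximation of $|\theta|$ (Cai and Low, 2011).

*Step 1: the submodel.* For $|\theta|\le1/2$, let $F_\theta(z)=z+\theta z(1-z)$ on $[0,1]$. Let $Y_i=e^{nZ_i}$, where $Z_i\sim F_\theta$ at $x=0$ and $Z_i\sim F_0$ at $x=1$. By (5.1), with $U$ uniform on $[0,1]$, the future response has the law of

$$\tfrac12\big(e^{nF_\theta^{-1}(U)}+e^{nU}\big).$$

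Thus $n^{-1}\log Y_f$ is within $(\log2)/n$ of $\max\{F_\theta^{-1}(U),U\}$. This maximum has the $\frac32$-Lipschitz distribution function $\min(F_\theta,F_0)$.

Let $\zeta$ be $n^{-1}\log T$ clipped to $[0,1]$, with $\zeta=0$ when $T\le1$. Then

$$\big|1-S_f(T)-\zeta-\min(\theta,0)\,\zeta(1-\zeta)\big|\le2/n.\tag{C.1}$$

Put $a(\theta)=\mathbb E_\theta\zeta-(1-\alpha)$ and $v(\theta)=\mathbb E_\theta[\zeta(1-\zeta)]$. For large $n$, informativeness and (C.1) imply that $\zeta\in[\underline\alpha/6,1-\underline\alpha/6]$ with probability at least $1/2$. Hence $v_0\le v(\theta)\le1/4$, where $v_0=\underline\alpha/24$. If $\varepsilon$ is the supremum of $|e_2|$ over the submodel, then

$$|a(\theta)+\min(\theta,0)v(\theta)|\le\varepsilon+2/n.\tag{C.2}$$

*Step 2: reduction to a polynomial of low degree.* We have

$$a(\theta)=\mathbb E_0\Big[(\zeta-1+\alpha)\prod_{i:x_i=0}\{1+\theta(1-2Z_i)\}\Big].$$

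This is a polynomial in $\theta$. By the Cauchy–Schwarz inequality, $|a(\theta)|\le(1+|\theta|^2/3)^{n/4}\le e^{n|\theta|^2/12}$ for complex $\theta$.

Let $r=\sqrt{(\log n)/n}$ and $k=\lceil2\log n\rceil$. Let $P$ be the Taylor polynomial of $a$ of degree $k$ at zero. Cauchy's estimates on the circle $|\theta|=3r$ give $|a-P|\le n^{3/4}3^{-k}\le1/n$ on $[-r,r]$.

Put $q(\theta)=\{P(\theta)-P(0)\}/\theta$ and $\varepsilon'=\varepsilon+3/n$. By (C.2),

$$|q(\theta)+\mathbf 1\{\theta<0\}v(\theta)|\le2\varepsilon'/|\theta|,\qquad0<|\theta|\le r.\tag{C.3}$$

*Step 3: the polynomial cannot follow the jump.* Let $\tau=v_0r/(8k)$, and suppose that $\varepsilon'\le v_0\tau/10$. Then (C.3) gives $|q(\theta)|\le1/2$ for $\tau\le|\theta|\le r$. It also gives

$$q(\tau)-q(-\tau)\ge3v_0/5.\tag{C.4}$$

Let $\bar q=\max_{[-r,r]}|q|$. Bernstein's inequality states that $|q'(\theta)|\le k\bar q/\sqrt{r^2-\theta^2}$ for $|\theta|<r$. In particular, $|q'|\le2k\bar q/r$ on $[-\tau,\tau]$.

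It follows that $\bar q\le\frac12+v_0\bar q/4$, and so $\bar q\le1$. But then $|q(\tau)-q(-\tau)|\le4k\tau/r=v_0/2$, contradicting (C.4). Therefore

$$\varepsilon+\frac3n>\frac{v_0^2\,r}{80k}.$$

The right side is of order $(n\log n)^{-1/2}$, which proves the theorem. ∎
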